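# One Belief Stream Reveals the Whole Weak Graph and Its Private Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider social learning over a weak graph, where agents pool their log-beliefs and some sending sub-networks influence the rest without feedback. An observer sees the beliefs of a *single* agent. Matta, Bordignon, Santos, and Sayed showed that the limiting rates of these beliefs can reveal the aggregate influences of $S$ sending sub-networks only if the number of hypotheses satisfies $H\ge S$. We show that the stream itself reveals much more. Suppose that the data take finitely many values and that the weights and likelihoods are generic. We give a polynomial-time algorithm that reads polynomially many consecutive beliefs, with polynomially many bits each, and returns the number of agents, the exact graph, and *the private observations of every agent*. It uses two hypotheses and works on every directed graph in which all agents influence the observed one. It knows neither the likelihoods nor the data distribution, and the data may be dependent and nonstationary. The algorithm also returns the combination matrix up to $S-1$ scale parameters. We prove that these cannot be identified without side information, and that a common likelihood among the senders fixes them. Finally, we show that any method with a polynomial observation time needs a number of bits at least linear in the network size.

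## I. Introduction

In social learning, agents try to select one of several hypotheses. Each agent updates a belief with its private data and then pools it with the beliefs of its neighbors [2], [3]. Over a *weak graph*, some sub-networks send information and receive none, and they end up dictating the opinions of the other agents [1], [4]. Anyone who watches one of these opinions evolve may wish to know who is behind it.

This reverse problem was posed by Matta, Bordignon, Santos, and Sayed [1]. Its distinctive feature is that the senders cannot be probed, so there are no pairs of streams to correlate. The answer in [1] is based on the limiting decay rates of the beliefs, and it concerns one aggregate weight for each sending sub-network. It leaves open how much the *whole* stream reveals. Can one recover individual links between agents that are never observed? Can one recover what those agents saw? Can this be done efficiently? For finite-alphabet data and generic parameters, we answer all three questions in the affirmative.

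### A. Related Work

In [1], the statistical models are known, and the limiting rates give a linear system for the $S$ aggregate weights. This system can have a unique solution only if $H\ge S$. For a Gaussian family shared by all senders, uniqueness fails as soon as $S>2$.

Later methods recover the full combination matrix by observing the beliefs of *all* agents [5], [6]. Tomography under partial observation recovers the links among the probed nodes [7]. For autoregressions with independent non-Gaussian noise, Geiger et al. [8] identify the observed block of the transition matrix when there are no more hidden components than observed ones. In our problem every node but one is hidden, and the inputs need not be independent.

Reconstruction of private data has been studied in decentralized learning. The attack in [9] assumes a known combination matrix, and inputs that are constant over time up to noise. The recent work [10] uses lattice reduction to reconstruct private states from the aggregates seen by corrupted nodes. Here the graph is unknown, and each round adds a fresh unknown symbol at every agent but only one observed number.

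Several of our tools have precedents. Orthogonal lattices were used by Nguyen and Stern [11] for the hidden subset sum problem, and short relations among shifted outputs were used by Stern [12] against secret congruential generators. Separating binary sequences through quadratic relations appears in [13], [14]. Lattice reduction is also known to solve other inference problems at exponentially small noise [15], [16]. The new difficulty is that the hidden sums pass through an *unknown real filter with infinite memory*. We show how to remove this filter, prove that the method succeeds on every graph, and turn its output into the network.

### B. Main Results

Our main result (Theorem 1) is an algorithm that recovers the graph and the private data from one belief stream. For $N$ agents, and fixed alphabet size and data randomness, it can work with

$$\boxed{H=2,\qquad \text{any } S,\qquad T=O(N^5)\ \text{observed beliefs}}$$

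Its precision and running time are polynomial. To our knowledge, no earlier method recovers a hidden social learning network from a single agent.

We also determine exactly what can be learned about the weights. There is an intrinsic ambiguity with $S-1$ parameters (Lemma 1), and it is the only one. When it is resolved, the whole combination matrix is recovered, together with the aggregate weights of [1] at *every* agent (Theorem 2).

Finally, we show that high precision is unavoidable (Theorem 3). At a noise level of $2^{-B}$, detecting a single link can require $B+\frac32\log_2T\ge N-O(1)$.

*Notation.* We write $\mathbf 1$ for the all-ones vector, $e_k$ for a standard basis vector, and $\|\cdot\|$ for the Euclidean or spectral norm. Polynomials are identified with their coefficient vectors. For a sequence $x$, we set $(\sigma x)_i=x_{i+1}$, $\partial=\sigma-1$, and $(\partial^{-1}x)_i=\sum_{1\le i'<i}x_{i'}$. The symbol $\mathrm{poly}$ denotes a polynomial, with absolute coefficients, in the size parameter $\kappa$ introduced in Sec. III. It may change between occurrences.

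## II. Background

### A. Data Model and Social Learning Algorithm

At time $i$, agent $\ell\in\{1,\dots,N\}$ observes a private symbol $\xi_{\ell,i}\in\{0,\dots,q_\ell-1\}$. It uses positive likelihoods $L_\ell(c|\theta)$, for $\theta=1,\dots,H$, which need not describe its data correctly. As in [1], the agents run

$$\psi_{\ell,i}(\theta)\propto\mu_{\ell,i-1}(\theta)L_\ell(\xi_{\ell,i}|\theta),\qquad \mu_{m,i}(\theta)\propto\prod_{\ell}\psi_{\ell,i}(\theta)^{a_{\ell m}},$$

where $A=[a_{\ell m}]$ is left-stochastic and the beliefs $\psi_{\ell,i}$ are the shared ones. We use only hypotheses 1 and 2. Define

$$\zeta_\ell(c)=\log\frac{L_\ell(c|1)}{L_\ell(c|2)},\qquad z_{\ell,i}=\zeta_\ell(\xi_{\ell,i}),\qquad \lambda_{\ell,i}=\log\frac{\psi_{\ell,i}(1)}{\psi_{\ell,i}(2)}.$$

Stacking over the agents gives

$$\boxed{\lambda_i=A^\top\lambda_{i-1}+z_i}\tag{1}$$

We call $\zeta_\ell$ the *table* of agent $\ell$, and $\rho_\ell=\max\zeta_\ell-\min\zeta_\ell$ its *range*.

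### B. Weak Graphs

The graph $\mathcal G$ has an arc $m\to\ell$ when $\ell\neq m$ and $a_{\ell m}>0$, that is, when $m$ listens to $\ell$. Let $k$ be the observed agent. Agents that cannot be reached from $k$ do not affect its beliefs, so we discard them. We assume that $N\ge2$ agents remain, and we impose no other condition on $\mathcal G$. Let $d_\ell$ be the distance from $k$ to $\ell$.

The *sending sub-networks* $\mathcal N_1,\dots,\mathcal N_S$ are the strongly connected components with no outgoing arc. The other agents are *receiving*. Strongly connected networks are included, with $S=1$. We set

$$r=N-S\ge1.$$

Consider the random walk that moves from $m$ to $\ell$ with probability $a_{\ell m}$. Let $x_{sm}$ be the probability that, started at $m$, it is absorbed in $\mathcal N_s$. These are the aggregate, or *macroscopic*, weights of [1], and $x_{sk}>0$ for every $s$.

A vector $h$ is *harmonic* if $A^\top h=h$. By elementary Markov chain theory, the harmonic vectors are exactly those of the form

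$$h_m=\sum_{s=1}^Sh^{(s)}x_{sm},\tag{2}$$

where $h^{(s)}$ is the constant value of $h$ on $\mathcal N_s$.

## III. Topology Learning from a Single Stream

The observer receives $\lambda_{k,0},\dots,\lambda_{k,T}$, each with an arbitrary error of at most $2^{-B}$. Time 0 is the start of the observation, and need not be the start of learning.

The observer knows only bounds $n\ge N$ and $q\ge q_\ell\ge2$, a number $\eta>0$, and an integer $\kappa\ge\max\{n,q,1/\eta\}$ for which the following assumptions hold.

**Assumption 1 (Residual Randomness of the Data).** The data at times $1,\dots,T$ are independent of $A$. Conditioned on all the other symbols at these times, each $\xi_{\ell,i}$ takes each of its values with probability at least $\eta$. □

Neither independence across agents nor stationarity is required. For example, the senders may coordinate on any fake sequences, chosen independently of $A$, provided that each symbol is independently replaced by a uniform one with probability $q\eta$.

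**Assumption 2 (Generic Weights).** The graph $\mathcal G$ is fixed and has $E$ arcs. The vector $\alpha\in[0,1]^E$ of arc weights has a density bounded by $2^\kappa$. The self-weights complete the columns of $A$ to sum one. □

For example, take any nominal matrix with self-weights at least $\epsilon$, and add independent uniform perturbations in $[0,\epsilon/N]$ to its arc weights. Then $\kappa\ge N^2\log_2(N/\epsilon)$ suffices, so the perturbations may be exponentially small.

**Assumption 3 (Nondegenerate Tables).** The entries of the tables and of $\lambda_0$ are at most $2^\kappa$ in modulus. For every $\ell$ and every nonzero integer vector $\nu$ with $\sum_c\nu_c=0$,

$$\Big|\sum_c\nu_c\zeta_\ell(c)\Big|\ge2^{-\kappa}\|\nu\|_\infty^{-q}.\tag{3}$$

□

For binary data, (3) says only that $\rho_\ell\ge2^{-\kappa}$. For larger alphabets, a union bound over $\nu$ shows that almost every table satisfies (3) for some $\kappa$. No diversity *between* agents is needed, and all of them may use the same table. The vector $\lambda_0$ may depend on $A$.

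We first identify what no observer can learn. Define the *scaled combination matrix*

$$\widetilde A=\operatorname{diag}(\rho)\,A\,\operatorname{diag}(\rho)^{-1}.$$

It has the same graph as $A$, and it equals $A$ when all ranges are equal.

**Lemma 1 (Intrinsic Ambiguity).** Let $H=2$, and let $h>0$ be harmonic with $h_k=1$. The matrix

$$A'=\operatorname{diag}(h)\,A\,\operatorname{diag}(h)^{-1},\tag{4}$$

the tables $\zeta_\ell/h_\ell$, and the initial values $\lambda_{\ell,0}/h_\ell$ define a network that produces the same stream at $k$ from the same data. Its macroscopic weights are $x'_{sk}=h^{(s)}x_{sk}$, which can be any positive probability vector. Conversely, any network with the same $\widetilde A$ and $\rho_k$ has a combination matrix of the form (4).

*Proof.* The matrix (4), known as a Doob transform, is left-stochastic exactly when $h$ is harmonic. Each new table takes both signs. Hence some positive mass function $L'_\ell(\cdot|2)$ satisfies $\sum_cL'_\ell(c|2)e^{\zeta_\ell(c)/h_\ell}=1$, and the new table is a log-likelihood ratio.

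Equation (1) gives $\lambda'_{\ell,i}=\lambda_{\ell,i}/h_\ell$, so the stream at $k$ is unchanged. The vector with entries $h^{(s)}x_{sm}/h_m$ is harmonic for $A'$. It equals one on $\mathcal N_s$ and zero on the other sending sub-networks, so its entries are the $x'_{sm}$. By (2), the only constraint on the positive numbers $h^{(s)}$ is $\sum_sh^{(s)}x_{sk}=1$.

For the converse, take $h_\ell=\rho_\ell/\rho'_\ell$. ∎

## IV. Is Microscopic Topology Learning Feasible?

The next theorem shows that Lemma 1 describes the only ambiguity in the weights.

**Theorem 1 (Recovery of the Graph and the Private Data).** There are an absolute constant $c_0$ and a deterministic algorithm with the following property. Let

$$\boxed{T=n+\big\lceil c_0\,\eta^{-2}(q^2n^5+n\kappa)\big\rceil,\qquad B=\mathrm{poly}}\tag{5}$$

The algorithm uses $\mathrm{poly}$ bit operations. Under Assumptions 1–3, with probability at least $1-2^{-\kappa}$, it returns the following, up to one relabeling of the agents other than $k$:

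1. the number of agents $N$ and the graph $\mathcal G$, exactly;
2. every symbol $\xi_{\ell,i}$, for all $\ell$ and $1\le i\le T-n$, exactly, where a symbol is named by the rank of its value in the table $\zeta_\ell$;
3. the matrix $\widetilde A$, the range $\rho_k$, and the normalized tables $(\zeta_\ell-\min\zeta_\ell)/\rho_\ell$, with entrywise error at most $2^{-\kappa}$.

**Theorem 2 (Recovery of the Combination Matrix).** In the setting of Theorem 1, select one recovered agent from each sending sub-network. Suppose that the ratios between the ranges of these $S$ agents are known to $B$ bits. Then the algorithm also returns $A$, all the ranges, and all the weights $x_{sm}$, with error at most $2^{-\kappa}$.

*Proof.* The procedure is described in Sec. V, and both theorems are proved in Appendix D. ∎

**Remark 1 (When the Ratios Are Known).** No information is needed if $S=1$. If the senders share one likelihood, even an unknown one, the ratios equal one. Thus the entire matrix $A$ is learned with $H=2$ for any $S$.

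If each sending sub-network has its own known model, as in [1], it suffices to match the recovered sub-networks to the models. Distinct normalized tables permit this, and so do distinct frequencies of the recovered symbols. None of this contradicts the condition $H\ge S$ in [1], which concerns only the limiting rates. □

**Remark 2 (Privacy and Mind Control).** Anyone who listens to $k$ can read the private data of every agent upstream of $k$, however distant. If the likelihood is common and known, the listener can compute the Bayesian posterior that each agent's own data support. It can then tell which sub-network promotes which hypothesis. □

**Remark 3 (Rounding).** The agents need not compute exactly. Since $A^\top$ does not increase the maximum norm, errors of at most $2^{-B}/T$ in each step of (1) change the stream by at most $2^{-B}$. □

## V. The Reconstruction Procedure

Throughout, we set

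$$\tau=T-n,\qquad G=qn^2,\qquad D=(3G+2)(n+1),\qquad K=(D+2)n.$$

Unless stated otherwise, a sequence used as a vector is restricted to $i=1,\dots,\tau$. Let $b_{\ell c}$ be the indicator sequence of the event $\xi_{\ell,i}=c$, for $c\ge1$. Let $\Delta_{\ell c}=\zeta_\ell(c)-\zeta_\ell(0)$.

### A. Forest Polynomials

A *forest* is a set of arcs of $\mathcal G$ with no cycle and with at most one arc leaving each agent. Its *roots* are the agents with no outgoing arc in the forest. Its weight is the product of its arc weights. Following its arcs leads $k$ to a root.

Let $f_{\ell j}$ be the total weight of the forests with $r-j$ arcs that lead $k$ to $\ell$. Define

$$p_\ell(t)=\sum_{j=0}^rf_{\ell j}t^j,\qquad p(t)=\sum_\ell p_\ell(t).$$

The polynomial $p$ is monic of degree $r$. Set $\varepsilon_\ell=0$ if $\ell$ is sending and $\varepsilon_\ell=1$ if $\ell$ is receiving. Let $\mathcal J_\ell=\{\varepsilon_\ell,\dots,r-d_\ell\}$.

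**Lemma 2 (Forest Polynomials).**

(a) For every $\ell$,

$$\sum_ma_{\ell m}p_m(t)=(t+1)p_\ell(t)-\delta_{\ell k}\,t\,p(t).\tag{6}$$

(b) The set $\mathcal J_\ell$ is nonempty, and $f_{\ell j}$ is a nonzero polynomial in $\alpha$ exactly when $j\in\mathcal J_\ell$. Each $f_{\ell j}$ is a sum of distinct squarefree monomials, and no monomial occurs in two of them.

(c) Some minor of order $r+1$ of the matrix $[f_{\ell j}]$ is a nonzero polynomial in $\alpha$.

*Proof.* See Appendix A. ∎

Let $y_i=\lambda_{k,i}-\lambda_{k,i-1}$ be the observed increments. By (1),

$$z_{\ell,i+1}=\lambda_{\ell,i+1}-\sum_ma_{m\ell}\lambda_{m,i}.$$

Apply $p_\ell(\partial)$ and sum over $\ell$. By (6), all the hidden beliefs cancel. For $1\le i\le T-r$ we obtain

$$\boxed{w\triangleq p(\partial)y=\sum_\ell p_\ell(\partial)z_\ell=\text{const}\cdot\mathbf 1+\sum_{\ell,c}\sum_{j\in\mathcal J_\ell}f_{\ell j}\Delta_{\ell c}\,\partial^jb_{\ell c}}\tag{7}$$

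Thus an unknown filter maps the stream into the unknown rational subspace

$$V=\operatorname{span}\{\mathbf 1,\ \partial^jb_{\ell c}:j\in\mathcal J_\ell\}.$$

There are at most $G$ triples $(\ell,c,j)$ in this list.

*Example.* Let $k$ listen to $S$ isolated senders, with weights $\alpha_1,\dots,\alpha_S$. Then $r=1$, $p_k=t$, and $p_s=\alpha_s$. Equation (7) reads

$$y_{i+1}-a_{kk}y_i=z_{k,i+1}-z_{k,i}+\sum_s\alpha_sz_{s,i}.$$

Averaging over time leaves one equation for the weights, which is the information used in [1]. We use instead the integer structure of the right-hand side at every $i$.

### B. Three Nondegeneracy Properties

Let $\iota_i=i$. We call *features* the sequences $\iota$, $\partial^{-1}b_{\ell c}$, and $\sigma^jb_{\ell c}$ for $0\le j<n$. An entrywise product of two features, possibly equal, is *proper* unless it has the form $\sigma^jb_{\ell c}\cdot\sigma^jb_{\ell c'}$.

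**Lemma 3 (Rich Data).** With probability at least $1-2^{-\kappa-2}$:

(a) the sequences $\mathbf 1$ and $\sigma^jb_{\ell c}$, for $0\le j\le K$, are linearly independent on $i=1,\dots,\tau-K$;

(b) the vector $\mathbf 1$, the features, and their unordered proper products are linearly independent.

**Lemma 4 (No Accidental Integer Relations).** With probability at least $1-2^{-\kappa-2}$ over $\alpha$, the following holds for all data. Every $u\in\mathbb Z^\tau$ with $\mathbf 1^\top u=0$ and $u\notin V^\perp$ satisfies

$$|u^\top w|\ge2^{-\mathrm{poly}}\|u\|^{-3G}.$$

**Lemma 5 (No Shorter Filter).** Fix an integer $R=2^{\mathrm{poly}}$ and data satisfying Lemma 3(a). Call an integer matrix $U$ with $\tau$ rows *admissible* if it has at least $\tau-D$ columns, and its columns are linearly independent and have norm at most $R$. With probability at least $1-2^{-\kappa-2}$ over $\alpha$,

$$\|U^\top\pi(\partial)y\|\ge2^{-\mathrm{poly}}\|\pi\|$$

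for every admissible $U$, every $\lambda_0$, and every real polynomial $\pi$ of degree less than $r$.

*Proof.* Lemma 3 is proved in Appendix B, and Lemmas 4 and 5 in Appendix C. ∎

### C. The Four Steps

*Step 1: Find the filter.* Lattice reduction finds integer vectors nearly orthogonal to $y,\partial y,\dots,\partial^{n-1}y$. They are nearly orthogonal to $w$, whatever $p$ is. By Lemma 4, they are then *exactly* orthogonal to $V$. They need not span $V^\perp$, but Lemma 5 shows that they determine $r$ and $p$.

*Step 2: Find the subspace.* We compute $w=p(\partial)y$. A second lattice reduction gives $V$ exactly.

*Step 3: Find the data.* The product of two functions of the same symbol is again a function of that symbol. By Lemma 3, this accounts for all quadratic relations among the features. These relations separate the agents and reveal their symbols.

*Step 4: Find the network.* With the data known, (7) gives the polynomials $\rho_\ell p_\ell$. Equation (6) then gives $\widetilde A$.

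## VI. The Role of Precision

Theorem 1 uses a number of bits that grows with the network. This is necessary for every method, even on a complete graph with well-behaved weights.

**Theorem 3 (Precision Is Necessary).** Let $N\ge4$, $\lambda_0=0$, and $|\zeta_\ell(c)|\le1$. Let $A$ be any left-stochastic matrix whose off-diagonal entries lie in $[\frac1{2N},\frac1N]$. There is a left-stochastic $A'$, whose graph is strongly connected but not complete, such that for all data

$$|\lambda_{k,i}-\lambda'_{k,i}|\le i\,2^{4-N}.\tag{8}$$

Suppose that the stream is observed in independent Gaussian noise with standard deviation $2^{-B}$. Then the two error probabilities of any test between $A$ and $A'$ sum to at least

$$\boxed{1-T^{3/2}\,2^{B+3-N}}$$

*Proof.* See Appendix E. ∎

**Remark 4 (Generic Weights Do Not Help).** Perturb the arc weights of either matrix independently and uniformly in $[0,2^{-N}/N]$. This changes the matrix by at most $2^{1-N}$ in the induced $\ell_1$ norm, and hence changes $\lambda_{k,i}$ by at most $i^22^{-N}$. Both networks now satisfy Assumption 2 with $\kappa=2N^3$, and distinguishing them still requires $B\ge N-O(\log T)$. □

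**Remark 5 (Gaussian Data).** Theorem 2 does not extend to all continuous models. Let $\lambda_0=0$, let the $z_{\ell,i}$ be i.i.d. Gaussian, and let $A$ have positive entries. If $O$ is orthogonal, close to $I$, and fixes $e_k$ and $\mathbf 1$, then $OAO^\top$ is left-stochastic. Since $Oz_i$ has the same law as $z_i$, this matrix gives the stream at $k$ the same law. Nontrivial choices of $O$ exist for $N\ge4$. □

## VII. Hypotheses vs. Precision

The limiting rates of the beliefs contain $H-1$ numbers, which explains the condition $H\ge S$ in [1]. For finite-alphabet data and generic parameters, the full stream is not subject to this restriction. Two hypotheses suffice to recover the graph and the data, and to recover the weights up to the ambiguity of Lemma 1. The resource that must grow with the network is precision. Polynomially many bits suffice, and linearly many are necessary when the observation time is polynomial.

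Our guarantee is a statement about complexity. The polynomials are not optimized, and we do not claim a practical attack at standard floating-point precision. The analysis also excludes weights tied by exact constraints, such as the unperturbed averaging rule, and nonbinary tables with exact integer relations. These cases remain open, as do the optimal values of $T$ and $B$.

## Appendix A: Proof of Lemma 2

*(a)* The matrix $I-A^\top$ is the Laplacian of $\mathcal G$. The matrix-forest theorem [17] states that

$$\det(tI+I-A^\top)=\sum_F\operatorname{weight}(F)\,t^{N-|F|},$$

$$[\operatorname{adj}(tI+I-A^\top)]_{k\ell}=\sum_{F\text{ leads }k\text{ to }\ell}\operatorname{weight}(F)\,t^{N-1-|F|},$$

where $F$ ranges over forests. Each sending sub-network contains a root, so $|F|\le r$. The two expressions therefore equal $t^Sp(t)$ and $t^{S-1}p_\ell(t)$. Row $k$ of the identity $\operatorname{adj}(X)X=\det(X)I$ gives (6).

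*(b)* We use an extension rule. Let $P$ be a simple path from $k$ to $\ell$. Let $\mathcal O$ be a set of agents that meets every sending sub-network and meets $P$ exactly in $\ell$. Then $P$ extends to a forest with root set $\mathcal O$. Indeed, every agent can reach $\mathcal O$, so we can give each agent outside $P\cup\mathcal O$ the first arc of a shortest path to $P\cup\mathcal O$.

A forest that leads $k$ to $\ell$ has at least $d_\ell$ arcs and at least $S+\varepsilon_\ell$ roots. Hence $f_{\ell j}=0$ for $j\notin\mathcal J_\ell$.

Conversely, let $P$ be a shortest path to $\ell$. Let $\mathcal O$ consist of $\ell$ and one agent from each sending sub-network that does not contain $\ell$. The path avoids these sub-networks, since it could not leave them. The extension rule gives a forest with $r-\varepsilon_\ell$ arcs. Deleting arcs outside $P$ gives every size down to $d_\ell$.

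Finally, a monomial determines its forest, and therefore determines $\ell$ and $j$.

*(c)* Order the agents by nondecreasing distance from $k$, and mark the last agent of each sending sub-network. List the unmarked agents in order as $m_0=k,m_1,\dots,m_{r-1}$. Let $m_r$ be any marked agent, and set $I_g=\{m_0,\dots,m_{g-1}\}$.

A shortest path from $k$ cannot continue past a marked agent, because the next agent would lie in the same sub-network at a larger distance. Thus all nonfinal vertices of a shortest path to $m_g$ belong to $I_g$.

Give every arc leaving $m$ the same variable weight $\beta_m$. The weight of a forest becomes the product of the variables of its nonroots. Order monomials lexicographically, with $\beta_{m_0}>\dots>\beta_{m_{r-1}}$ ahead of the other variables.

Consider the matrix $[f_{m_{g'},r-g}]$, for $0\le g',g\le r$. Every monomial in column $g$ is squarefree of degree $g$, and so is at most $\prod_{m\in I_g}\beta_m$. In the determinant, the product of these maximal monomials therefore has coefficient $\det[\phi_{g'g}]$. Here $\phi_{g'g}$ counts the forests with nonroot set $I_g$ that lead $k$ to $m_{g'}$.

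If $g'<g$, then $m_{g'}$ is not a root and $\phi_{g'g}=0$. The extension rule, applied to the complement of $I_g$, gives $\phi_{gg}>0$. The matrix $[\phi_{g'g}]$ is triangular with positive diagonal, so the minor is nonzero. ∎

## Appendix B: Proof of Lemma 3

A linear dependence among integer vectors gives a nonzero dependence modulo 3. We fix a nonzero formal combination $F$ over $\mathbb F_3$, bound the probability that all its values $F_i$ vanish, and take a union bound.

*(a)* A nonzero constant never vanishes. Otherwise, choose a term $\sigma^jb_{\ell c}$ of $F$ with $j$ maximal. Once all other symbols are fixed, $F_i$ is a nonconstant function of $\xi_{\ell,i+j}$. The values $F_1,\dots,F_{i-1}$ do not involve this symbol.

By Assumption 1, all values vanish with probability at most $(1-\eta)^{\tau-K}$. There are at most $3^{1+nq(K+1)}=3^{O(q^2n^5)}$ choices of $F$.

*(b)* The combination $F$ has degree at most two in $\iota$. Hence it remains formally nonzero after substituting $\iota=i$, for $i$ in some residue class modulo 3. Choose times $i\ge3$ in this class, spaced $3n$ apart. There are at least $(\tau-5)/(3n)$ such times, and the blocks $[i-2,i+n-1]$ are disjoint.

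Fix one block and condition on all earlier data. We claim that $F_i$ is a nonzero function of the symbols in the block. View it as a polynomial of degree at most two in the counts $(\partial^{-1}b_{\ell c})_i$. Its coefficients are functions of the symbols at times $i,\dots,i+n-1$. Products of indicators of distinct symbols, including the empty product, are linearly independent functions. We can therefore choose these symbols so that the polynomial in the counts is nonzero.

By varying the symbols at times $i-2$ and $i-1$, we can add to the count vector any nonnegative integer vector with entry sum at most two. A nonzero polynomial of degree at most two over $\mathbb F_3$ cannot vanish at all these points. Indeed, after translation, its values at $0$, at $e_g$ and $2e_g$, and at $e_g+e_{g'}$ determine its coefficients. This proves the claim.

Expand $F_i$ in products of indicators of distinct symbols in the block. These products have degree at most two. Choose one of maximal degree with a nonzero coefficient. Whatever values the other symbols take, $F_i$ remains a nonzero function of the at most two symbols in this product. Applying Assumption 1 at most twice shows that $F_i\ne0$ with conditional probability at least $\eta^2$.

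Thus all values vanish with probability at most $(1-\eta^2)^{(\tau-5)/(3n)}$. There are fewer than $2G$ features, and so at most $3^{4G^2}$ choices of $F$. For $c_0$ large enough in (5), the two union bounds sum to at most $2^{-\kappa-2}$. ∎

## Appendix C: Proof of Lemmas 4 and 5

We begin with three facts.

**Fact 1.** Consider a matrix with $\mathrm{poly}$ rows and columns and entries bounded by $2^{\mathrm{poly}}$. If its Gram determinant is at least $2^{-\mathrm{poly}}$, then so is its smallest singular value. This holds in particular for an integer matrix with independent columns.

This follows because the Gram determinant is the product of the squared singular values.

**Fact 2.** Suppose that $\Phi$ is a polynomial of degree at most one in each variable, with a coefficient of modulus at least $\beta$. Then

$$\mathbb P[|\Phi(\alpha)|\le\epsilon]\le2^\kappa4^E(\epsilon/\beta)^{1/2}.$$

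To see this, note that $\int_0^1|a t+a'|^{-1/2}dt\le4\max\{|a|,|a'|\}^{-1/2}$. This is checked separately for $|a'|\ge2|a|$ and $|a'|<2|a|$. Induction on the variables gives $\int_{[0,1]^E}|\Phi|^{-1/2}\le4^E\beta^{-1/2}$. Markov's inequality and Assumption 2 complete the argument.

**Fact 3.** Fix at most $2^{\mathrm{poly}}$ real polynomials of degree at most $\mathrm{poly}$. Suppose that each has modulus at least $2^{-\mathrm{poly}}$ somewhere in the cube $\mathcal C=[0,\mathrm{poly}]^E$. Then, with probability at least $1-2^{-\kappa-2}$, all have modulus at least $2^{-\mathrm{poly}}$ at $\alpha$.

Indeed, the Brudnyi–Ganzburg inequality [18] states that, for a polynomial $\Phi$ of degree at most $d$ and a set $\Omega\subset\mathcal C$ of positive measure,

$$\sup_{\mathcal C}|\Phi|\le\big(4E|\mathcal C|/|\Omega|\big)^d\sup_\Omega|\Phi|.$$

Hence the set where $|\Phi|\le\epsilon$ has measure at most $2^{\mathrm{poly}}\epsilon^{1/d}$. Assumption 2 and a union bound give the claim.

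### Proof of Lemma 4

For a nonzero integer array $\nu=(\nu_{\ell cj})$ indexed by the triples in (7), define

$$\Phi_\nu(\alpha)=\sum_\ell\sum_{j\in\mathcal J_\ell}f_{\ell j}(\alpha)\sum_c\nu_{\ell cj}\Delta_{\ell c}.$$

Write $v=\|\nu\|_\infty$. By Lemma 2(b), different pairs $(\ell,j)$ cannot cancel. By (3), $\Phi_\nu$ has a coefficient of modulus at least $2^{-\kappa}(qv)^{-q}$.

At most $(3v)^G$ arrays have norm $v$. By Fact 2, the probability that $|\Phi_\nu(\alpha)|\le\gamma\|\nu\|_\infty^{-3G}$ for some $\nu\neq0$ is at most

$$2^{\mathrm{poly}}\gamma^{1/2}\sum_{v\ge1}v^{(q-G)/2}.$$

Since $G\ge4q$, the exponent is at most $-3$. A suitable $\gamma=2^{-\mathrm{poly}}$ makes the bound at most $2^{-\kappa-2}$.

Given $u$ as in the lemma, take $\nu_{\ell cj}=u^\top\partial^jb_{\ell c}$. This array is nonzero and has norm at most $2^n\tau\|u\|$. By (7), $u^\top w=\Phi_\nu(\alpha)$. ∎

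### Proof of Lemma 5

The idea is to compare $D+1$ choices of weights whose filters have no common roots. Their outputs are jointly independent, so one subspace of dimension $D$ cannot be close to all of them.

*1) Removing the initial state.* In this proof we allow arbitrary real arc weights $\alpha$. We define $p^\alpha$ and $p^\alpha_\ell$ by the forest formulas, and set $w^\alpha=\sum_\ell p^\alpha_\ell(\partial)z_\ell$.

For $\deg\pi<r$ and $o\in\mathbb R^r$, let $Z_\alpha(\pi,o)\in\mathbb R^\tau$ be the solution $x$ of

$$p^\alpha(\partial)x=\pi(\partial)w^\alpha\quad\text{on }1\le i\le\tau-r,\qquad (x_1,\dots,x_r)=o.$$

Since $p^\alpha$ is monic, $Z_\alpha$ is a $\tau\times2r$ matrix whose entries are polynomials in $\alpha$ of degree at most $r\tau$. At the true weights, (7) gives $\pi(\partial)y=Z_\alpha(\pi,o)$ for some $o$. It therefore suffices to bound the smallest singular value of $U^\top Z_\alpha$ from below.

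*2) Test weights.* The minor in Lemma 2(c) has degree less than $n^2$, so it is nonzero at some $\alpha_*\in\{1,\dots,n^2\}^E$. There the $p_\ell^{\alpha_*}$ span all polynomials of degree at most $r$. Also, $p^{\alpha_*}(0)>0$ by Lemma 2(b).

By homogeneity, $p_\ell^{\beta\alpha_*}(t)=\beta^rp_\ell^{\alpha_*}(t/\beta)$. Scaling thus preserves the spanning property and multiplies the roots of $p^{\alpha_*}$, which are nonzero, by $\beta$. Choose positive integers $\beta_0,\dots,\beta_D\le Dr^2+1$ such that the polynomials $p^{\beta_g\alpha_*}$ are pairwise coprime. This is possible because each earlier choice excludes at most $r^2$ values. Write $p^g$, $p^g_\ell$, and $Z_g$ for the objects at $\beta_g\alpha_*$.

*3) Joint independence.* We claim that $[Z_0\ \cdots\ Z_D]$ has smallest singular value $\varsigma\ge2^{-\mathrm{poly}}$. Let $x=\sum_gZ_g(\pi_g,o_g)$. On $1\le i\le\tau-K$,

$$\Big(\prod_gp^g(\partial)\Big)x=\sum_\ell Q_\ell(\partial)z_\ell,\qquad Q_\ell=\sum_g\pi_g\,p^g_\ell\prod_{g'\ne g}p^{g'}.$$

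Each $Q_\ell$ has degree at most $K$. Expand the right-hand side in the sequences $\mathbf 1$ and $\sigma^jb_{\ell c}$. Lemma 3(a), Fact 1, and the bound $|\Delta_{\ell1}|\ge2^{-\kappa}$ give $\|Q_\ell\|\le2^{\mathrm{poly}}\|x\|$.

The integer linear map $(\pi_g)\mapsto(Q_\ell)$ is injective. Indeed, if all $Q_\ell$ vanish, coprimality shows that $p^g$ divides $\pi_gp^g_\ell$ for every $\ell$. The constant 1 lies in the span of the $p^g_\ell$, so $p^g$ divides $\pi_g$, and $\pi_g=0$. Fact 1 now gives $\|\pi_g\|\le2^{\mathrm{poly}}\|x\|$. It follows that

$$\Big\|\sum_gZ_g(0,o_g)\Big\|\le2^{\mathrm{poly}}\|x\|.$$

The integer linear map $(o_g)\mapsto\sum_gZ_g(0,o_g)$ is also injective. To see this, extend each summand indefinitely by its recurrence. The sum obeys a monic recurrence of order $(D+1)r\le\tau$, so it vanishes identically if its first $\tau$ entries vanish. Kernels of pairwise coprime polynomials in $\partial$ form a direct sum, so every summand then vanishes. Fact 1 gives $\|o_g\|\le2^{\mathrm{poly}}\|x\|$, proving the claim.

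*4) One test point works for each $U$.* Fix an admissible $U$, so that $\dim\ker U^\top\le D$. Suppose that for every $g$ there is a unit vector $v_g$ such that $Z_gv_g$ is at distance less than $\varsigma/\sqrt{D+1}$ from this kernel.

The projections of these $D+1$ vectors onto the kernel satisfy a linear relation, with a unit coefficient vector $(\gamma_g)$. Then $\|\sum_g\gamma_gZ_gv_g\|<\varsigma$, which contradicts part 3.

Hence, for some $g$, every unit vector $v$ has $Z_gv$ at distance at least $\varsigma/\sqrt{D+1}$ from $\ker U^\top$. Applying Fact 1 to $U$, we find that

$$\Phi_U(\alpha)=\det(Z_\alpha^\top UU^\top Z_\alpha)$$

is at least $2^{-\mathrm{poly}}$ at $\beta_g\alpha_*$.

*5) The true weights.* There are at most $\tau(2R+1)^{\tau^2}$ admissible matrices, and each $\Phi_U$ has degree at most $\mathrm{poly}$. By Fact 3, with the stated probability, $\Phi_U\ge2^{-\mathrm{poly}}$ at the true weights for all of them simultaneously. Fact 1 completes the proof. ∎

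## Appendix D: Proof of Theorems 1 and 2

Apply Fact 3 to the arc weights and to those minors of the coefficient matrix of $(p,p_1,\dots,p_N)$ that are not identically zero. Its hypothesis holds because a nonzero integer polynomial of degree $d$ has modulus at least one at some point of $\{1,\dots,d+1\}^E$. Set $\widetilde p_\ell=\rho_\ell p_\ell$. By the Cauchy–Binet formula, the following holds with probability at least $1-2^{-\kappa-2}$.

**(Gap)** All arc weights and all nonzero $f_{\ell j}$ are at least $2^{-\mathrm{poly}}$. Every subfamily of $(p,\widetilde p_1,\dots,\widetilde p_N)$ has Gram determinant either zero or at least $2^{-\mathrm{poly}}$.

We work on the event that (Gap) and Lemmas 3–5 hold, with $R$ chosen below. Since the data are independent of $\alpha$, this event has probability at least $1-2^{-\kappa}$.

The stream is bounded by $2^\kappa(T+1)$. Determinants, and least-squares solutions for matrices covered by Fact 1, amplify sufficiently small input errors by at most $2^{\mathrm{poly}}$. A quantity known to be either zero or at least $2^{-\mathrm{poly}}$ can be tested exactly from a sufficiently accurate approximation. We chain only a bounded number of these approximate operations. Hence a polynomial $B$, chosen last, supplies all the accuracy required.

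### The lattice routine

The LLL algorithm [19, Props. 1.6, 1.12, 1.26] takes a basis of an integer lattice $\Lambda$ of rank $\tau$. In polynomial time it returns a basis with two properties:

- The product of the norms is at most $2^{\tau(\tau-1)/4}\det\Lambda$.
- If $\Lambda$ contains $d$ independent vectors of norm at most $\beta$, then the first $d$ basis vectors have norm at most $2^{(\tau-1)/2}\beta$.

We use it with $X=[y,\partial y,\dots,\partial^{n-1}y]$ and with $X=w$. In both cases, $w$ is a combination of the columns of $X$ with coefficients bounded by $2^{\mathrm{poly}}$.

Set $M=R^{3G+2}$, and compute an integer matrix $X_M$ within 1 of $MX$ entrywise. Reduce the lattice

$$\Lambda=\{(u,\ M\mathbf 1^\top u,\ X_M^\top u):u\in\mathbb Z^\tau\}.$$

Keep the basis vectors of norm at most $R$. Their first $\tau$ coordinates form the columns of a matrix $U$, and these columns are independent. In the next three claims, the occurrences of $\mathrm{poly}$ do not depend on $R$. We can therefore fix $R=2^{\mathrm{poly}}$ large enough for all three.

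*The columns of $U$ lie in $V^\perp$.* A kept vector has $\mathbf 1^\top u=0$, since $M>R$. It also has $\|X^\top u\|_\infty\le2\tau R/M$. Hence $|u^\top w|\le2^{\mathrm{poly}}R^{-3G-1}$. For $R$ large, Lemma 4 forces $u\in V^\perp$.

*The matrix $U$ is admissible.* The matrix $F=[M\mathbf 1,X_M]$ has at most $n+1$ columns, so

$$\det\Lambda=\det(I+F^\top F)^{1/2}\le2^{\mathrm{poly}}M^{n+1}=2^{\mathrm{poly}}R^D.$$

For $R$ large, the product of the reduced norms is less than $R^{D+1}$. Every norm is at least one, so at most $D$ vectors are discarded.

*If $X=w$, the columns of $U$ span $V^\perp$.* By Cramer's rule, $V^\perp$ has a basis of integer vectors of norm at most $2^{\mathrm{poly}}$. Each such vector $u$ satisfies $\mathbf 1^\top u=w^\top u=0$, so its lattice vector has norm at most $\sqrt{1+\tau}\,\|u\|$. For $R$ large, the second LLL property shows that at least $\dim V^\perp$ vectors are kept.

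### Steps 1 and 2

Run the routine with $X=[y,\dots,\partial^{n-1}y]$. Then $U^\top p(\partial)y=0$. Thus the Gram determinant of $U^\top[y,\dots,\partial^jy]$ is zero for $j=r$. By Lemma 5, it is at least $2^{-\mathrm{poly}}$ for $j<r$. This identifies $r$, and least squares gives the coefficients of the monic polynomial $p$.

Compute $w$ to accuracy $1/(2M)$ and run the routine with $X=w$. The orthogonal complement of its output is exactly $V$.

### Step 3

This step uses exact rational arithmetic. Compute $W=V+\partial^{-1}V$. By Lemma 2(b),

$$W=\operatorname{span}\{\mathbf 1,\ \iota,\ \partial^{-1}b_{\ell c}\ (\ell\text{ sending}),\ \sigma^jb_{\ell c}\ (0\le j\le r-d_\ell)\}.$$

Let $\overline W$ be $W$ modulo constants. For $0\le j\le r-d_\ell$, let $\mathcal W_{\ell j}\subset\overline W$ be the span of the $\sigma^jb_{\ell c}$ as $c$ varies. We now find these subspaces.

Choose a basis of $\overline W$, with representatives $v_g\in W$. Compute the space $\mathcal Q$ of symmetric matrices $\Theta$ for which

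$$\sum_{g,g'}\Theta_{gg'}\,v_g\cdot v_{g'}\in W,$$

where products are entrywise. This condition does not depend on the representatives. In the basis of features, the products that are not proper lie in $W$. By Lemma 3(b), the proper products are independent modulo $W$. In any coordinates, therefore,

$$\mathcal Q=\operatorname{span}\{vv^\top:v\in\mathcal W_{\ell j}\text{ for some }\ell,j\}.$$

The columns of these matrices span $\mathcal U=\bigoplus\mathcal W_{\ell j}$. Solve the linear system for the maps $\Gamma:\mathcal U\to\mathcal U$ such that $\Gamma\Theta$ is symmetric for every $\Theta\in\mathcal Q$. For $v\ne0$, the matrix $(\Gamma v)v^\top$ is symmetric exactly when $\Gamma v$ is a multiple of $v$. Thus the solutions are exactly the maps that act as a scalar on each $\mathcal W_{\ell j}$.

The joint eigenspaces of a rational basis of solutions are therefore the $\mathcal W_{\ell j}$. The eigenvalues are rational, and can be found by polynomial factoring [19]. We intersect the eigenspaces successively. Every intermediate space is a sum of spaces $\mathcal W_{\ell j}$, so its reduced echelon basis has polynomial bit length.

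Say that one recovered space *follows* another if it equals the shift of the latter on $i=1,\dots,\tau-1$, modulo constants. By Lemma 3(a), $\mathcal W_{\ell'j'}$ follows $\mathcal W_{\ell j}$ exactly when $(\ell',j')=(\ell,j+1)$. The spaces that follow no other are the $\mathcal W_{\ell0}$, one for each agent. This gives $N$.

Two times carry the same symbol at agent $\ell$ exactly when every sequence in $\mathcal W_{\ell0}$ takes equal values at them. Every symbol occurs, by Lemma 3(a). We have recovered the data, up to the names of the symbols.

### Step 4

Choose any symbol of each agent as its symbol 0. This choice affects neither $V$ nor Lemma 3(a). The set $\mathcal J_\ell$ consists of those $j\le r$ for which $\partial^jb_{\ell1}\in V$. It identifies the sending agents, for which $0\in\mathcal J_\ell$, and agent $k$, for which $r\in\mathcal J_\ell$.

The integer vectors in (7) are now known and independent, so least squares gives the products $f_{\ell j}\Delta_{\ell c}$. Fix $j\in\mathcal J_\ell$, and include the value $\Delta_{\ell0}=0$. The range of these products over $c$ is $\rho_\ell f_{\ell j}$. Their order and normalization give the ranks of the symbols and the normalized table. The ranks are exact by (3) and (Gap). We thus know every $\widetilde p_\ell$, and the leading coefficient of $\widetilde p_k$ is $\rho_k$.

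Next we determine all linear relations among these polynomials. Multiply (6) by $h_\ell$ and sum over $\ell$. For harmonic $h$, this gives

$$\sum_m\frac{h_m}{\rho_m}\,\widetilde p_m=h_k\,p.\tag{9}$$

By Lemma 2(c) and the application of Fact 3 above, the family $(p,\widetilde p_1,\dots,\widetilde p_N)$ has rank $r+1$. Its relation space has dimension $N-r=S$. By (2), *every* relation has the form (9).

Delete two distinct sending agents from the family. The remaining relations correspond to the harmonic vectors that vanish at both agents. The rank therefore drops to $r$ if the two agents lie in the same sub-network, and stays at $r+1$ otherwise. Ranks can be computed exactly by greedy selection and (Gap). This gives the partition $\mathcal N_1,\dots,\mathcal N_S$.

Multiplying (6) by $\rho_\ell$ gives

$$\sum_m\widetilde a_{\ell m}\,\widetilde p_m=(t+1)\widetilde p_\ell-\delta_{\ell k}\,\rho_k\,t\,p,\tag{10}$$

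whose right-hand side is known. Choose $s$ with $\ell\in\mathcal N_s$, or any $s$ if $\ell$ is receiving. Only receiving agents and members of $\mathcal N_s$ can listen to $\ell$, so the sum may be restricted to them.

Their polynomials are independent. Indeed, a relation among them corresponds to a harmonic $h$ that vanishes at $k$ and on all the other sending sub-networks. By (2), $h^{(s)}x_{sk}=0$, and so $h=0$.

Thus (10) determines row $\ell$ of $\widetilde A$, stably by (Gap). Each off-diagonal entry is either zero or at least $2^{-\mathrm{poly}}$, so thresholding gives $\mathcal G$ exactly. This proves Theorem 1. ∎

### Proof of Theorem 2

Let $m_1,\dots,m_S$ be the selected agents. A harmonic vector that vanishes at all of them is zero. Deleting their polynomials from $(p,\widetilde p_1,\dots,\widetilde p_N)$ therefore leaves an independent family. By (Gap), we can stably compute any relation (9) from its coefficients at these agents.

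First prescribe the known coefficients $\rho_{m_1}/\rho_{m_s}$. Then $h=\rho_{m_1}\mathbf 1$, and dividing the coefficient of $p$ by that of $\widetilde p_m$ gives $\rho_m$. We obtain $A=\operatorname{diag}(\rho)^{-1}\widetilde A\operatorname{diag}(\rho)$.

Next prescribe the coefficient $1/\rho_{m_s}$ at $m_s$, and zero at the other selected agents. Then $h_m=x_{sm}$ for every $m$. ∎

## Appendix E: Proof of Theorem 3

All entries of $A$ are at least $1/(2N)$, so $A$ contracts zero-sum vectors by a factor of $1/2$ in $\ell_1$ norm. If $v$ is its Perron probability vector, then $\|A^je_k-v\|_1\le2^{1-j}$.

Fix an agent $\ell$. Choose $\gamma\ne0$ orthogonal to the $N-1$ vectors

$$e_\ell,\quad v,\quad e_k,\ Ae_k,\ \dots,\ A^{N-4}e_k.$$

Scale it so that $|\gamma_m|\le a_{\ell m}$ for all $m$, with $\gamma_m=a_{\ell m}$ for some $m\neq\ell$. In particular, $\|\gamma\|_\infty\le1/N$. Set

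$$A'=A-\Big(e_\ell-\frac{\mathbf 1-e_\ell}{N-1}\Big)\gamma^\top.$$

The column sums are unchanged. Row $\ell$ is nonnegative and has a zero off-diagonal entry. It also has a positive off-diagonal entry, because $\gamma^\top v=0$ forces some entry of $\gamma$ to be negative. All entries in the other rows are at least $\frac1{2N}-\frac1{N(N-1)}>0$. Thus $A'$ is left-stochastic, and its graph is strongly connected but not complete.

We have $A'^j-A^j=\sum_{g<j}A'^{\,j-1-g}(A'-A)A^g$. The terms with $g\le N-4$ annihilate $e_k$, so

$$\|(A'^j-A^j)e_k\|_1\le2\sum_{g\ge N-3}|\gamma^\top(A^ge_k-v)|\le\frac{2^{6-N}}N\le2^{4-N}.$$

Since $\lambda_{k,i}=\sum_{j<i}(A^je_k)^\top z_{i-j}$, this proves (8).

Conditioned on the data, the two observation laws are Gaussian with covariance $2^{-2B}I$. Their means are at distance at most $T^{3/2}2^{4-N}$, so their total variation distance is at most $T^{3/2}2^{B+3-N}$. Averaging over the data preserves this bound. The two error probabilities of any test sum to at least one minus the total variation distance. ∎
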